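\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sketched Singular Vectors: Nearly Tight, Spectrum-Dependent Measurement Bounds for Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N\times n$ matrix $X$ arrives in a turnstile stream, and only a linear sketch of it is kept. We ask how many real linear measurements are needed to recover its $j$th right singular vector to accuracy $\eta\le 1/3$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the squared singular values, with $\lambda_j$ positive and simple, and let $r(\mu)=\sum_i\min\{1,\lambda_i/\mu\}$. We show that
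\[
D_*=n\,r(\eta^2\lambda_j)+\frac1{\eta^2}\sum_{i\ne j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\,r(\min\{\lambda_i,\lambda_j\})
\]
measurements suffice, up to a factor $O(\log^5(D_*/\eta))$. The decoder runs in polynomial time and does not know the spectrum.

Conversely, suppose that $\eta$ is below an absolute constant and that $N$ is at least a fixed polynomial in $D_*$. Then \emph{every} linear sketch needs $\Omega(D_*)$ measurements in the worst case over the matrices whose ratios $\lambda_i/\lambda_j$ are within a factor of four of the given ones and no closer to one. The second term of $D_*$ is necessary even when the spectrum is known exactly. In particular, for sufficiently tall matrices with stable rank at most $s$ and relative gap at least $\gamma$, where $2\le s\le n$ and $\gamma\le1/2$, the top singular vector takes
\[
\widetilde\Theta\big((ns+s^2/\gamma^2)/\eta^2\big)
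\]
measurements. A small gap has an unavoidable cost, but that cost is not multiplied by $n$.
\end{abstract}

\section{Introduction}

Let the $n$ columns of an $N\times n$ matrix $X$ hold the readings of $n$ sensors. The right singular vectors $v_1,\dots,v_n$ of $X$ describe how the sensors vary together. Modal analysis, spectral clustering and Principal Component Analysis (PCA) often use these vectors one at a time, so an approximation of their span is not enough.

Gilbert, Park and Wakin~\cite{GPW} asked for a linear, non-adaptive sketch of $X$, as small as possible, from which the individual $v_j$ can be recovered. They proposed taking the SVD of $Y=\Phi X$, where $\Phi$ is a Johnson--Lindenstrauss matrix. Suppose that $X$ has rank $k$ and that its $j$th singular value has relative gap $\gamma\le1/2$. Their bound gives accuracy $\eta$ from about $nk/(\gamma\eta)^2$ measurements. They noted that the loss for close singular values seemed inherent in their approach. This leaves open whether other sketches suffer the same loss, what should replace the rank for noisy data, and how many measurements are really needed.

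We answer these questions for tall matrices, up to logarithmic factors. The answer is the quantity $D_*$ of the abstract. Its first term is the cost of locating, in $\R^n$, the directions whose energy is above $\eta^2\lambda_j$. This term does not involve the gaps. The second term is the cost of separating $v_j$ from each other $v_i$. There the effective rank $r$ takes the place of the number of sensors. For example, if $X$ has bounded stable rank, then $\widetilde O(n)$ measurements recover $v_1$ to constant accuracy even when the gap is $n^{-1/2}$. At that gap, a sketch of the form $\Phi X$ needs $\Omega(n^2)$ measurements in the worst case.

Our algorithm starts from the fact that, for Gaussian $\Phi$, each row of $\Phi X$ is a sample from $\mathcal N(0,X^TX)$ and costs $n$ measurements. We show that, once a few full rows are available, a sample from $\mathcal N(0,X^TX+\mu I)$ can be simulated from only $\widetilde O(r(\mu))$ measurements. The added noise does not change the eigenvectors. We use many cheap, noisy samples to separate $v_j$ from its neighbors. We then remove the noise with unbiased filters built from fewer and cleaner samples.

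Both terms of the lower bound come from one inequality (Lemma~\ref{lem:lev}). It says that a sketch of dimension $D$ devotes on average at most $D/r(\lambda_i)$ of its dimensions to the $i$th singular direction. We apply it once with random right singular vectors and once with random left singular vectors. The second application uses spectra within a constant factor of the given one, and accuracy below an absolute constant.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states and proves the main result, which Section~\ref{sec:app} applies to streaming PCA.

\section{Problem Setup}\label{sec:setup}

Let $X\in\R^{N\times n}$ with $n\ge2$, and let $K=X^TX$. The \emph{spectrum} of $X$ is the list $\lambda_1\ge\dots\ge\lambda_n\ge0$ of eigenvalues of $K$, and $v_1,\dots,v_n$ are corresponding orthonormal eigenvectors. We fix an index $j$ for which $\lambda_j$ is positive and simple.

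\begin{definition}
A \emph{linear sketch of dimension $D$} is a random linear map $\mathcal S:\R^{N\times n}\to\R^D$, chosen independently of $X$, together with a measurable and possibly randomized decoder that maps $(\mathcal S,\mathcal S(X))$ to a unit vector $\widehat v$. It \emph{recovers $v_j$ to accuracy $\eta$} on a class of matrices if, for each $X$ in the class,
\[
\Pr[\sin\angle(\widehat v,v_j)\le\eta]\ge 9/10 .
\]
\end{definition}

With the sign of $v_j$ chosen suitably, this event implies $\|\widehat v-v_j\|\le\sqrt2\,\eta$. A linear sketch can be maintained under additive updates to the entries of $X$, and it is a sum of terms that the sensors compute separately. Thus $D$ counts the numbers that remain after the sensors' contributions are added. As in~\cite{GPW}, we count real measurements and do not charge for storing $\mathcal S$. The sketch $\Phi X$ with $m$ rows has $D=mn$.

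For $\mu>0$ and $i\ne j$, define
\[
r(\mu)=\sum_{l=1}^n\min\{1,\lambda_l/\mu\},\qquad
\Gamma_i=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad
\Gamma=\sum_{i\ne j}\Gamma_i .
\]
The function $r(\mu)$ is nonincreasing and $\mu\, r(\mu)$ is nondecreasing. Set
\[
D_{\rm dim}=n\,r(\eta^2\lambda_j),\qquad
D_{\rm gap}=\frac1{\eta^2}\sum_{i\ne j}\Gamma_i\,r(\min\{\lambda_i,\lambda_j\}),\qquad
D_*=D_{\rm dim}+D_{\rm gap},
\]
where terms with $\lambda_i=0$ are zero.

\begin{definition}
The class $\mathcal X(\lambda,j)$ consists of the $N\times n$ matrices whose spectrum $\nu$ has $\nu_j>0$ and
\[
\frac{\lambda_i}{\lambda_j}\le\frac{\nu_i}{\nu_j}\le\frac{4\lambda_i}{\lambda_j}\quad(i<j),
\qquad
\frac{\lambda_i}{4\lambda_j}\le\frac{\nu_i}{\nu_j}\le\frac{\lambda_i}{\lambda_j}\quad(i>j).
\]
\end{definition}

No matrix in this class has a larger value of $D_*$ than $\lambda$ has. To see this, scale so that $\lambda_j=1$ and move the other eigenvalues away from $1$. This does not increase $r(\mu)$ for $\mu\le1$, nor $\Gamma_i$ for $i<j$, nor the terms $\Gamma_ir(\lambda_i)=(i\lambda_i+\sum_{l>i}\lambda_l)/(1-\lambda_i)^2$ for $i>j$.

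The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm. A \emph{Gaussian matrix} has independent standard normal entries. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(D_*/\eta)$.

\section{Related Work}\label{sec:related}

\subsection{Upper Bounds}

The closest work is~\cite{GPW}. Later results improve it in two ways, which we describe for $j=1$, stable rank $s=\tr K/\lambda_1$ and gap $\gamma=1-\lambda_2/\lambda_1$. First, the rank can be replaced by the stable rank~\cite{CNW,KL}, which gives $O(ns/(\gamma\eta)^2)$ measurements. Second, one can sketch for low-rank approximation in the Frobenius norm~\cite{CW}. The turnstile algorithm of Boutsidis, Woodruff and Zhong~\cite{BWZ} finds a $(1+\epsilon)$-optimal direction in space $O(n/\epsilon)+\mathrm{poly}(1/\epsilon)$. Taking $\epsilon=\gamma\eta^2/s$ gives accuracy $\eta$ in space
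\[
O\big(ns/(\gamma\eta^2)\big)+\mathrm{poly}\big(s/(\gamma\eta)\big).
\]
In both bounds a power of $1/\gamma$ multiplies $n$. The same paper~\cite{BWZ} separates $n$ from $1/\epsilon$ by making a second pass. Our algorithm makes one pass.

\subsection{Lower Bounds}

Tight or nearly tight worst-case lower bounds are known for Frobenius low-rank approximation~\cite{CW,W14}, for the operator and Schatten norms~\cite{LW,Yang}, and for additive eigenvalue approximation~\cite{SW}. For the top singular vector with $\lambda_1/\lambda_2\ge R$, Price and Xun~\cite{PX} deduce from~\cite{LW} that linear sketches need dimension $\Omega(n^2/R^2)$ when $R=o(\sqrt n)$. They prove the same bound, in bits, for mergeable summaries. The known algorithms need $R=\widetilde\Omega(n)$ to reach near-linear space. These lower bounds use specially chosen spectra, whereas ours start from an arbitrary spectrum and index.

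\subsection{Relation to Statistical PCA}

The numbers $\Gamma_i$ are Anderson's asymptotic variances for a sample eigenvector~\cite{And}. Jirak and Wahl~\cite{JW} and Wahl~\cite{Wahl1} prove finite-sample bounds under relative perturbation conditions. For our noisy samples, those conditions can require $n/\gamma$ samples or more. We therefore include a direct proof of the auxiliary estimate that we need (Lemma~\ref{lem:pca}). It is a finite-sample argument in the spirit of the exact separation theorem of Bai and Silverstein~\cite{BS}.

Several other ingredients have precedents. Compressing each sample with its own random matrix appears in~\cite{QH,AKS}. Lemma~\ref{lem:probe} combines sketched least squares~\cite{Sar} with rejection sampling of the kind used in average-case reductions~\cite{BBH}. The integration by parts over the orthogonal group in Section~\ref{sec:gap} follows Wahl's equivariant van Trees inequality for PCA~\cite{Wahl2}. To apply it here, we bound the Fisher information of an arbitrary linear sketch.

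\section{Main Result}\label{sec:main}

\subsection{Proposed Algorithm and Estimation Bounds}

A \emph{probe of width $q$} is a vector $\Psi X^Tg\in\R^q$, where $g\in\R^N$ and $\Psi\in\R^{q\times n}$ are Gaussian. Given a budget $D$, our sketch stores the following, with all Gaussian matrices independent.
\begin{itemize}
\item Two \emph{pilots} $Y_a=\Phi_aX$ for $a=1,2$, where $\Phi_a$ is Gaussian with $m_*=\lfloor D/(4n)\rfloor$ rows. We write $K_a=Y_a^TY_a/m_*$.
\item For each $q\in\{1,2,4,\dots\}$ with $q\le D$, a set of $\lfloor D/(2q(1+\log_2D))\rfloor$ probes of width $q$.
\end{itemize}
This is at most $D$ measurements, and the sketch depends only on $N$, $n$ and $D$. The decoder uses the procedure and the constant $C_0$ of Lemma~\ref{lem:probe} below. It returns an arbitrary unit vector if one of its steps is undefined.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} the sketch, an index $j$ and an accuracy $\eta$.
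\begin{enumerate}
\item Set $\ell=\ln(100D/\eta)$ and $T=\lceil2\log_2(1/\eta)\rceil$. Let $\mu_0$ be the $j$th eigenvalue of $K_1$, and set $\mu_t=2^{-t}\mu_0$. Split the probes of each width into equal groups numbered $0,\dots,T$, discarding any remainder.
\item For $t=0,\dots,T$:
\begin{enumerate}
\item Let $Q_t$ be the span of the eigenvectors of $K_1$ with eigenvalue above $\mu_t$, and let $P_t$ be the projector onto $Q_t^\perp$. Set $\rho_t=\dim Q_t+2\tr(P_tK_2)/\mu_t$.
\item Take group $t$ of the smallest width that is at least $C_0\ell^2\rho_t$, and let $m_t$ be its size. Convert each probe in it to a sample by Lemma~\ref{lem:probe}, with parameters $(Q_t,\mu_t,\rho_t,\ell)$. Let $S_t$ be the sum of the outer products of these samples.
\end{enumerate}
\item Let $u_0$ be the $j$th unit eigenvector of $S_0$. For $t=1,\dots,T$, set
\[
u_t=\big(I-\mu_t(m_t-n-1)S_t^{-1}\big)u_{t-1}.
\]
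\item Return $\widehat v=u_T/\|u_T\|$.
\end{enumerate}
The decoder uses two eigendecompositions and $\mathrm{poly}(D,\ell)$ further operations.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,\eta_0>0$ such that the following statements hold for every spectrum $\lambda$ with $\lambda_j$ positive and simple, and every $\eta\in(0,1/3]$.
\begin{enumerate}
\item (Recovery) If $D\ge CD_*\ln^5(D_*/\eta)$, then Algorithm~1 recovers $v_j$ to accuracy $\eta$ on all matrices with spectrum $\lambda$, for every $N$.
\item (Cost of the gaps) If $N\ge Cn^2D_*^2$, then every linear sketch that recovers $v_j$ to accuracy $\eta$ on all $N\times n$ matrices with spectrum $\lambda$ has dimension at least $D_{\rm gap}/40$.
\item (Cost of the dimension) If $N\ge Cn^2D_*^2$ and $\eta\le\eta_0$, then every linear sketch that recovers $v_j$ to accuracy $\eta$ on $\mathcal X(\lambda,j)$ has dimension at least $cD_{\rm dim}$.
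\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} See Section~\ref{sec:proofs}.

\medskip
The class $\mathcal X(\lambda,j)$ contains the matrices with spectrum $\lambda$, and these maximize $D_*$ over the class. Hence the three statements match.

\begin{corollary}
If $\eta\le\eta_0$ and $N\ge Cn^2D_*^2$, then the least dimension of a linear sketch that recovers $v_j$ to accuracy $\eta$ on $\mathcal X(\lambda,j)$ lies between $cD_*$ and $CD_*\ln^5(D_*/\eta)$.
\end{corollary}

The lower bounds allow the sketch to be designed for $\lambda$, $j$ and $\eta$. Thus a single sketch for each budget is nearly optimal for all such choices.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofs}

We scale so that $\lambda_j=1$. We use the following known facts, in which $G$ is an $m\times p$ Gaussian matrix, $\Sigma\succeq0$ is $p\times p$, and $S=\Sigma^{1/2}G^TG\Sigma^{1/2}$.
\begin{itemize}
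\item[(F1)] $\E\|G\Sigma^{1/2}\|\le\sqrt{m\|\Sigma\|}+\sqrt{\tr\Sigma}$, and $\E\,\sigma_{\min}(G)\ge\sqrt m-\sqrt p$. A $1$-Lipschitz function of $G$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$~\cite{HMT,Ver}.
\item[(F2)] For symmetric $B$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\|G^TBG-(\tr B)I\|\le C\big(\|B\|_F\sqrt{p+u}+\|B\|(p+u)\big).
\]
This is the Hanson--Wright inequality on a $1/4$-net of the sphere~\cite{Ver}.
\item[(F3)] $\E\|S/m-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\tr\Sigma/m}+\tr\Sigma/m\big)$~\cite{KL}.
\item[(F4)] If $\Sigma\succ0$ and $m\ge2p+6$, then $\widehat P=(m-p-1)S^{-1}$ has mean $\Sigma^{-1}$, and
\[
\mathrm{Var}(a^T\widehat Pb)\le\tfrac4m\,(a^T\Sigma^{-1}a)(b^T\Sigma^{-1}b)
\]
for all $a,b$. This follows from the inverse Wishart moments~\cite{vR}.
\item[(F5)] If $N\ge C\max\{m,p\}^2$, then $\sqrt N$ times an $m\times p$ corner of a Haar orthogonal $N\times N$ matrix is within total variation distance $0.01$ of $G$. Indeed, the distance tends to zero whenever $m,p=o(\sqrt N)$~\cite{Jiang}.
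\end{itemize}

\subsubsection{Proof of Statement 1}

We first show how to turn a narrow probe into a full noisy sample.

\begin{lemma}\label{lem:probe}
Let $\mu>0$, $\ell\ge1$ and $1/2\le\rho\le e^\ell$. Let $Q\subseteq\R^n$ be a subspace, let $P$ be the projector onto $Q^\perp$, and suppose that $\dim Q+\tr(PK)/\mu\le\rho$. Given $(Q,\mu,\rho,\ell)$, a probe of width at least $C_0\ell^2\rho$ and its matrix $\Psi$, one can compute in polynomial time a vector whose law is within total variation distance $e^{-\ell}$ of $\mathcal N(0,K+\mu I)$.
\end{lemma}

\begin{proof}
The probe is $\Psi x$, where $x=X^Tg\sim\mathcal N(0,K)$. Let $\Psi_1$ consist of the first $q_1=\lceil C(\rho+\ell)\rceil$ rows of $\Psi$, and let $\widehat x$ minimize $\|\Psi_1z-\Psi_1x\|$ over $z\in Q$. By (F1), except with probability $e^{-\ell}/3$,
\[
\|Px\|^2\le C\ell\rho\mu,\qquad \|\Psi_1Px\|\le2\sqrt{q_1}\|Px\|,\qquad \|\Psi_1z\|\ge\tfrac12\sqrt{q_1}\|z\|\ \text{ for all }z\in Q .
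\]
The vector $\Psi_1(\widehat x-(I-P)x)$ is the projection of $\Psi_1Px$ onto $\Psi_1Q$. Hence $\|\widehat x-(I-P)x\|\le4\|Px\|$, and the residual $w=x-\widehat x$ satisfies $\|w\|^2\le C\ell\rho\mu$. Condition on such $x$ and $\Psi_1$.

Set $p=\lceil C'\ell^2\rho\rceil$ and $\theta=(p\mu)^{-1/2}$, where $C'$ is a large constant. Then $\theta^2\|w\|^2\le C/(C'\ell)$. For each of the next $20p$ rows $\psi$ of $\Psi$, the decoder knows $\langle\psi,w\rangle=\langle\psi,x\rangle-\langle\psi,\widehat x\rangle$. It accepts $\psi$ with probability $\min\{1,\exp(\theta\langle\psi,w\rangle-1)\}$. Each row is accepted with probability at least $1/(2e)$, so at least $p$ rows are accepted except with probability $e^{-p/2}\le e^{-\ell}/3$.

The density of an accepted row is proportional to that of $\mathcal N(\theta w,I)$ times $\min\{1,\exp(1-\theta\langle\psi,w\rangle)\}$. Its total variation distance from $\mathcal N(\theta w,I)$ is therefore at most
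\[
\Pr_{\psi\sim\mathcal N(\theta w,I)}\big[\theta\langle\psi,w\rangle>1\big]\le e^{-cC'\ell}\le e^{-\ell}/(3p),
\]
where the last step uses $\rho\le e^\ell$. The decoder outputs $\widehat x+\sqrt{\mu/p}\sum_a\psi_a$, summed over the first $p$ accepted rows. If these rows had law exactly $\mathcal N(\theta w,I)$, the output would have law $\mathcal N(\widehat x+w,\mu I)=\mathcal N(x,\mu I)$. Averaging over $x$ and $\Psi_1$ proves the lemma.
\end{proof}

The next lemma controls the starting vector $u_0$.

\begin{lemma}\label{lem:pca}
Let $K\succ0$ have a simple $j$th eigenvalue. Let $u$ be the $j$th unit eigenvector of the sum of the outer products of $m\ge C(j+\Gamma)\ln(2n)$ independent samples from $\mathcal N(0,K)$. There is an event $\mathcal G$ of probability at least $0.99$ such that
\[
\E\big[\langle u,v_i\rangle^2\,1_{\mathcal G}\big]\le128\,\Gamma_i/m\qquad\text{for all }i\ne j .
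\]
\end{lemma}

\begin{proof}
Take $K=\Lambda$ diagonal with $\lambda_j=1$. Let $G$ be an $m\times n$ Gaussian matrix with columns $g_l$, and let $Z=G\Lambda^{1/2}/\sqrt m$. Then $u$ is the $j$th eigenvector of $Z^TZ$. For a set $A$ of indices, define
\[
W_A=Z_AZ_A^T,\quad R_A(x)=(xI-W_A)^{-1},\quad s_A(x)=\tfrac1m\tr R_A(x),\quad s^{(2)}_A(x)=\tfrac1m\tr R_A(x)^2 .
\]
Put $d_l=1/\lambda_l-1$, so that $d_l^{-2}=\lambda_l\Gamma_l$ for $l\ne j$. Call an index $l\ne j$ \emph{near} if $1/2<\lambda_l<2$, and \emph{far} otherwise. Near indices have $|d_l|<1$ and satisfy $\sum_{\rm near}d_l^{-2}\le2\Gamma$. Far indices have $|d_l|\ge1/2$. Hence $d=\min\{1,\min_{l\ne j}|d_l|\}$ satisfies $d^{-2}\le4+2\Gamma$.

Let $\kappa=1/20$ and $0<h\le1$. We say that $A\not\ni j$ is \emph{$h$-good at $x$} if
\begin{itemize}
\item every eigenvalue of $W_A$ is at distance at least $\kappa h$ from $x$, and exactly $|\{l\in A:l<j\}|$ of them exceed $x$;
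\item $s_A(x)=1$ and $s^{(2)}_A(x)\le2$.
\end{itemize}
Fix $i\ne j$. We add the columns other than $i$ and $j$ in blocks, from far to near, and keep the set good.

\emph{Step 1: the effect of a block.} Let $A$ be $h$-good at $x$, and put $x_\pm=x\pm\frac34\kappa h$. For $z\in[x_-,x_+]$, each eigenvalue of $R_A(z)$ is the corresponding eigenvalue of $R_A(x)$ times a factor in $[4/7,4]$. Also $s_A^{(2)}(x)\ge s_A(x)^2=1$. Thus
\begin{equation}\label{eq:res}
\|R_A(z)\|\le\frac4{\kappa h},\qquad\|R_A(z)\|_F^2\le32m,\qquad
\frac{1-s_A(z)}{z-x}=\frac{\tr R_A(x)R_A(z)}m\in\Big[\frac47,8\Big].
\end{equation}
Let $J$ be disjoint from $A$, with $|J|\le c_0h^2m$ for a small constant $c_0$. Set
\[
H(z)=\Lambda_J^{-1}-G_J^TR_A(z)G_J/m,\qquad \Delta=\diag(d_l)_{l\in J}.
\]
The two Schur complements of
\[
\begin{pmatrix}zI-W_A&G_J/\sqrt m\\ G_J^T/\sqrt m&\Lambda_J^{-1}\end{pmatrix}
\]
are $H(z)$ and $zI-W_{A\cup J}$. So $z$ is an eigenvalue of $W_{A\cup J}$ exactly when $H(z)$ is singular. Moreover, passing from $W_A$ to $W_{A\cup J}$ raises the number of eigenvalues above $z$ by the number of negative eigenvalues of $H(z)$.

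Condition on the columns in $A$. By (F2) and \eqref{eq:res}, except with probability $4e^{-c_0h^2m}$,
\begin{equation}\label{eq:ends}
\big\|H(x_\pm)-\Delta-(1-s_A(x_\pm))I\big\|\le\kappa h/10 .
\end{equation}
Since $H$ is nondecreasing in the Loewner order on $[x_-,x_+]$, it follows that
\begin{equation}\label{eq:mid}
\|H(z)-\Delta\|\le6.1\,\kappa h\le h/3\qquad\text{for all }z\in[x_-,x_+].
\end{equation}

\emph{Step 2: the far columns.} Let $A=A_+\cup A_-$ be the set of far indices other than $i$, split according to $\lambda_l\ge2$ or $\lambda_l\le1/2$. Then $|A_+|<j$ and $\sum_{A_-}\lambda_l\le\Gamma$. By (F1), except with probability $Ce^{-cm}$, we have $\|W_{A_-}\|\le0.6$ and $\tr W_{A_-}\le2\Gamma+1$, and $W_{A_+}$ has $|A_+|$ eigenvalues that are at least $1.5$.

By Weyl's inequalities, $W_A$ then has $|A_+|$ eigenvalues that are at least $1.5$. Its other eigenvalues are at most $0.6$ and sum to at most $2\Gamma+1$. On $[0.9,1.1]$, the functions $s_A(x)$ and $s_A^{(2)}(x)$ are therefore within $C(j+\Gamma)/m$ of $1/x$ and $1/x^2$. So $A$ is $1$-good at some $x$, with $s^{(2)}_A(x)\le1.5$.

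\emph{Step 3: the near columns.} Suppose that the current set $A$ is $h$-good at $x$. Let $J$ consist of the near indices $l\ne i$ with $h/2\le|d_l|<h$, and put $\delta_h=|J|/(h^2m)$. Over $h=1,\frac12,\frac14,\dots$, the numbers $\delta_h$ sum to at most $2\Gamma/m$, which is as small a constant as we wish.

By \eqref{eq:mid}, $H(z)$ has the inertia of $\Delta$ throughout $[x_-,x_+]$. Thus $W_{A\cup J}$ has no eigenvalue in this interval and has the required number above it. For $|z-x|\le\kappa h/4$, the matrices $R_A(z)$ and $R_{A\cup J}(z)$ have norm at most $2/(\kappa h)$, and their difference has rank at most $|J|$. Hence
\[
|s_{A\cup J}(z)-s_A(z)|\le C\delta_hh,\qquad |s^{(2)}_{A\cup J}(z)-s^{(2)}_A(z)|\le C\delta_h .
\]
By \eqref{eq:res} and the intermediate value theorem, $s_{A\cup J}(x')=1$ for some $x'$ with $|x'-x|\le C\delta_hh\le\kappa h/4$. At this point $s^{(2)}_{A\cup J}(x')\le s^{(2)}_A(x)+C\delta_h$. The increments $C\delta_h$ sum to less than $1/2$, so $A\cup J$ is $(h/2)$-good at $x'$.

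We stop at the dyadic $h\in(d/2,d]$. Except with probability $Ce^{-cd^2m}$, the set $A$ of all indices other than $i$ and $j$ is then $h$-good at some $x$.

\emph{Step 4: the last two columns.} Apply Step~1 with $J=\{i,j\}$. Here $d_j=0$, $|d_i|\ge h$, and $\pm(1-s_A(x_\pm))\ge\frac37\kappa h$. By \eqref{eq:ends}, $ZZ^T$ has $j$ eigenvalues above $x_-$ and $j-1$ above $x_+$. So its $j$th eigenvalue $z$ lies in $[x_-,x_+]$. Also $z>0$ almost surely.

From $Z^TZu=zu$ we get $(zI-W_A)Zu=zZ_Ju_J$, and so $u_J=Z_J^TR_A(z)Z_Ju_J$. Equivalently, $H(z)\Lambda_J^{1/2}u_J=0$. By \eqref{eq:mid}, $|H_{ii}(z)|\ge|d_i|/2$, and therefore
\[
u_i^2\le\frac{4H_{ij}(z)^2}{\lambda_id_i^2}=4\Gamma_iH_{ij}(z)^2 .
\]
Expanding the resolvent around $x$ gives
\[
|H_{ij}(z)|\le\frac1m\sum_{k\ge0}\big(\tfrac34\kappa h\big)^k\,\big|g_i^TR_A(x)^{k+1}g_j\big| .
\]
Conditionally on the columns in $A$, the variable $g_i^TR_A(x)^{k+1}g_j$ has $L^2$ norm $\|R_A(x)^{k+1}\|_F\le(\kappa h)^{-k}\sqrt{2m}$. So the right side has $L^2$ norm at most $4\sqrt{2/m}$, which gives the stated bound.

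Finally, let $\mathcal G$ be the intersection over $i$ of the events used above. It fails with probability at most $Cne^{-cd^2m}\le0.01$.
\end{proof}

We now analyze Algorithm~1. The hypothesis of Statement~1 implies that $D/(\ell^5D_*)$ is at least as large a constant as we wish. Note that $D_*\ge n\,r(\eta^2)$ and $D_*\ge r(1)(n+\Gamma)$.

\emph{The pilots.} Let $\mu_*=\eta^2/4$. The matrix $K(K+\mu_*I)^{-1}$ has norm at most $1$ and trace at most $4r(\eta^2)$. By (F3) for this matrix and Markov's inequality, with probability at least $0.99$,
\[
\tfrac34K-\tfrac14\mu_*I\preceq K_1\preceq\tfrac54K+\tfrac14\mu_*I .
\]
Then $\mu_0\in[1/2,2]$ and $\mu_T\in[\mu_*,2\eta^2]$. If the $l$th eigenvalue of $K_1$ exceeds $\mu_t$, then $\lambda_l\ge\mu_t/2$, so $\dim Q_t\le2r(\mu_t)$. Also $\|P_tKP_t\|\le2\mu_t$, so
\[
\sum_{l>\dim Q_t}\lambda_l\le\tr(P_tK)\le\sum_l\min\{\lambda_l,2\mu_t\}\le2\mu_tr(\mu_t).
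\]
By (F2) with $p=1$, except with probability $2(T+1)e^{-cm_*}\le0.01$, each $\tr(P_tK_2)$ is within a factor of two of $\tr(P_tK)$. Consequently
\[
\tfrac12\le r(\mu_t)\le\dim Q_t+\tr(P_tK)/\mu_t\le\rho_t\le10\,r(\mu_t)\le e^\ell .
\]

Condition on such pilots. By Lemma~\ref{lem:probe}, at a cost of $De^{-\ell}\le0.01$ in probability, we may assume that all samples are independent and that those in round $t$ have law exactly $\mathcal N(0,K+\mu_tI)$. With $\bar D=cD/\ell^4$, their numbers satisfy
\begin{equation}\label{eq:mt}
m_t\ge\bar D/r(\mu_t),\qquad \bar D\ge C_1\ell D_*,
\end{equation}
where $C_1$ is as large as we wish. Since $r(\mu_t)\le4r(\eta^2)$, we also have $m_t\ge8nT$.

\emph{The starting vector.} For the matrix $K+\mu_0I$, the quantities $\Gamma_i$ become
\[
\Gamma_i'=\frac{(\lambda_i+\mu_0)(1+\mu_0)}{(1-\lambda_i)^2}\le15\,\Gamma_i+30 .
\]
By \eqref{eq:mt}, $m_0\ge C_1\ell(n+\Gamma)/2$, so Lemma~\ref{lem:pca} applies to $u_0$. Let $\mathcal G$ be its event, and define $a_{i,t}=\E[\langle u_t,v_i\rangle^21_{\mathcal G}]$. Then
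\begin{equation}\label{eq:start}
a_{i,0}\le C\,\Gamma_i'\,r(1)/\bar D\qquad(i\ne j).
\end{equation}

\emph{The filters.} For $t\ge1$, put
\[
b_{i,t}=\frac{\mu_t}{\lambda_i+\mu_t},\qquad f_{i,t}=1-b_{i,t},\qquad E_t=\sum_lb_{l,t}\,a_{l,t-1}.
\]
By (F4), given the earlier rounds, $\langle u_t,v_i\rangle$ has mean $f_{i,t}\langle u_{t-1},v_i\rangle$ and variance at most $(4/m_t)\,b_{i,t}\sum_lb_{l,t}\langle u_{t-1},v_l\rangle^2$. Hence
\[
a_{i,t}\le f_{i,t}^2\,a_{i,t-1}+4b_{i,t}E_t/m_t .
\]
Because $b_{l,t+1}f_{l,t}\le b_{l,t}/2$, this gives $E_{t+1}\le\frac12(1+8n/m_t)E_t$. Since $E_1\le1$ and $m_t\ge8nT$, we obtain $E_t\le e\,2^{1-t}\le11\mu_t$. Writing $\phi(\mu)=\mu\,r(\mu)$, we conclude that
\begin{equation}\label{eq:rec}
a_{i,t}\le f_{i,t}^2\,a_{i,t-1}+44\,b_{i,t}\,\phi(\mu_t)/\bar D .
\end{equation}
Unrolling this recursion, and bounding most factors $f_{i,t}$ by one, gives
\[
a_{i,T}\le f_{i,1}\,a_{i,0}+\frac{44}{\bar D}\Big(\phi(\mu_T)+\sum_{t=1}^{T-1}b_{i,t}\,f_{i,t+1}^2\,\phi(\mu_t)\Big).
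\]
We bound each part for $i\ne j$.
\begin{itemize}
\item Since $f_{i,1}\le2\lambda_i/(\lambda_i+\mu_0)$, inequality \eqref{eq:start} gives $f_{i,1}a_{i,0}\le C\Gamma_ir(1)/\bar D$.
\item We have $\phi(\mu_T)\le2\eta^2r(\eta^2)$.
\item Suppose $0<\lambda_i<1$. A summand with $\mu_t\le\lambda_i$ is at most $(\mu_t/\lambda_i)\phi(\lambda_i)$. A summand with $\mu_t>\lambda_i$ is at most $(2\lambda_i/\mu_t)^2\mu_tr(\lambda_i)=4(\lambda_i/\mu_t)\phi(\lambda_i)$. So the sum is at most $10\lambda_ir(\lambda_i)\le10\Gamma_ir(\lambda_i)$. If $\lambda_i=0$, the sum vanishes.
\item Suppose $\lambda_i>1$. Since $\mu_t\le1$ for $t\ge1$, the sum is at most $\sum_t(\mu_t/\lambda_i)\phi(1)\le2\Gamma_ir(1)$.
\end{itemize}
Summing over $i$ yields
\begin{equation}\label{eq:err}
\sum_{i\ne j}a_{i,T}\le C\eta^2D_*/\bar D .
\end{equation}

It remains to check that the component along $v_j$ survives. Write
\[
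\langle u_T,v_j\rangle=\langle u_0,v_j\rangle\prod_{t=1}^Tf_{j,t}+\xi .
\]
The product is at least $\exp(-\sum_{t\ge1}\mu_t)\ge e^{-2}$. The remainder $\xi$ is a sum of martingale differences with coefficients in $[0,1]$. The variance bound behind \eqref{eq:rec} gives $\E[\xi^21_{\mathcal G}]\le88\,r(1)/\bar D$. Also, \eqref{eq:start} gives $\sum_{i\ne j}a_{i,0}\le CD_*/\bar D$.

Apply Markov's inequality to these two bounds and to \eqref{eq:err}. Outside an event of probability $0.04$, which includes the failure of $\mathcal G$, we have $|\langle u_T,v_j\rangle|\ge1/10$, and the part of $u_T$ orthogonal to $v_j$ has norm at most $\eta/10$. The total failure probability is at most $0.07$. This proves Statement~1.

\subsubsection{Proof of Statement 2}\label{sec:gap}

In both lower bounds we may assume that $D\le D_*$. We first pass to Gaussian data.

\begin{lemma}\label{lem:gauss}
Let $F$ be a random $n\times n$ matrix whose spectrum lies in a given set with probability at least $1-\delta$. Suppose that a sketch of dimension $D\le D_*$ recovers $v_j$ to accuracy $\eta$ on all $N\times n$ matrices with spectrum in that set, where $N\ge Cn^2D_*^2$. Then there are a fixed linear map $\mathcal S'$ into $\R^D$ and a fixed decoder $\widehat v$ with the following property. If $y=\mathcal S'(GF)$, where $G$ is a Gaussian matrix of suitable size independent of $F$, then $\sin\angle(\widehat v(y),v_j(F))\le\eta$ with probability at least $0.89-\delta$.
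\end{lemma}

\begin{proof}
Take $X=UF$, where $U$ is an independent Haar distributed $N\times n$ matrix with orthonormal columns. By averaging, fix the sketch and the decoder so that they succeed with probability at least $0.9-\delta$. The measurements have the form $\langle A_t,X\rangle$. The columns of all the $A_t$ lie in the range of a matrix $E$ with $n\max\{D,1\}$ orthonormal columns, so the sketch is a linear function of $\sqrt N E^TUF$. By (F5), we may replace $\sqrt NE^TU$ by $G$ at a cost of $0.01$.
\end{proof}

The next lemma is the source of the effective rank in both lower bounds.

\begin{lemma}\label{lem:lev}
Let $B_1,\dots,B_k$ be exchangeable random matrices with $D$ rows, and let $\omega_1,\dots,\omega_k\ge0$. Put $\Sigma=\sum_l\omega_lB_lB_l^T$ and $p_l=\E[\omega_l\tr(B_l^T\Sigma^+B_l)]$. If $\omega_a>0$, then
\[
p_a\le\frac{D}{\sum_l\min\{1,\omega_l/\omega_a\}} .
\]
\end{lemma}

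\begin{proof}
Discard the zero weights and restrict $\Sigma$ to the sum of the ranges of the remaining $B_l$. The function $\log\det\Sigma$ is concave in $\omega$. It is also convex in $(\log\omega_l)_l$, because by the Cauchy--Binet formula $\det\Sigma$ is a polynomial in $\omega$ with nonnegative coefficients. Its derivative in $\log\omega_l$ is $\pi_l(\omega)=\omega_l\tr(B_l^T\Sigma^+B_l)$. These derivatives are nonnegative and sum to $\operatorname{rank}\Sigma\le D$.

Suppose that $\omega_a>\omega_b$, and let $\omega'$ be $\omega$ with these two entries swapped. By exchangeability, $\E\pi_a(\omega')=p_b$ and $\E\pi_b(\omega')=p_a$. Convexity gives
\[
\sum_l\big(\pi_l(\omega)-\pi_l(\omega')\big)(\log\omega_l-\log\omega'_l)\ge0,
\]
and taking expectations yields $p_a\ge p_b$. Concavity gives
\[
\sum_l\Big(\frac{\pi_l(\omega)}{\omega_l}-\frac{\pi_l(\omega')}{\omega'_l}\Big)(\omega_l-\omega'_l)\le0,
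\]
which yields $p_a/\omega_a\le p_b/\omega_b$. Equal weights give equal values of $p_l$. Hence $p_l\ge p_a\min\{1,\omega_l/\omega_a\}$ for all $a$ and $l$. Summing over $l$ proves the lemma.
\end{proof}

Apply Lemma~\ref{lem:gauss} with $F=\diag(\lambda)^{1/2}V^T$, where $V=(v_1,\dots,v_n)$ is Haar orthogonal. Let $B_l$ be the matrix of the linear map $g\mapsto\mathcal S'(gv_l^T)$. These matrices are exchangeable, and given $V$,
\[
y\sim\mathcal N(0,\Sigma),\qquad\Sigma=\sum_l\lambda_lB_lB_l^T .
\]
The matrices $C_l=\sqrt{\lambda_l}\,(\Sigma^+)^{1/2}B_l$ have $\|C_l\|\le1$. By Lemma~\ref{lem:lev}, $\E\|C_l\|_F^2\le D/r(\lambda_l)$ whenever $\lambda_l>0$.

Fix $i\ne j$ with $\lambda_i>0$. Rotate $V$ by an angle $\theta$ in the plane of $v_i$ and $v_j$, so that $\dot v_j=v_i$ and $\dot v_i=-v_j$. The range of $\Sigma$ does not change, and $\dot\Sigma=(\lambda_j-\lambda_i)(B_iB_j^T+B_jB_i^T)$. Let $\zeta_i$ be the score at $\theta=0$ of this family of Gaussian laws. Then
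\begin{equation}\label{eq:fisher}
\E\zeta_i^2=\frac{\E\|C_iC_j^T+C_jC_i^T\|_F^2}{2\Gamma_i}\le\frac{2\,\E\|C_{\max\{i,j\}}\|_F^2}{\Gamma_i}\le\frac{2D}{\Gamma_i\,r(\min\{\lambda_i,\lambda_j\})} .
\end{equation}

Put $w_l=\langle\widehat v(y),v_l\rangle$ and $t=1-w_j^2$, so that success means $t\le\eta^2$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\eta^2]$, vanishes on $[4\eta^2,1]$, and satisfies $t|\chi'(t)|\le1$. This is possible because $\ln4>1$. Let $f_i=w_iw_j\chi(t)$.

By the invariance of Haar measure, $\E f_i$ does not depend on $\theta$. We may differentiate under the expectation, since $f_i$ and its derivative are bounded and $\E[\zeta_i^2\mid V]\le2D/\Gamma_i$ for every $V$. For fixed $y$ we have $\dot w_j=w_i$ and $\dot w_i=-w_j$. Therefore
\[
\E[f_i\zeta_i]=\E\big[(w_j^2-w_i^2)\chi(t)+2w_i^2w_j^2\chi'(t)\big].
\]
On success, the integrand is at least $1-2\eta^2\ge7/9$. It is always at least $-2$, because $w_i^2\le t$ and $\chi$ vanishes for $t\ge4/9$. Thus $\E[f_i\zeta_i]\ge0.89\cdot\frac79-0.22>1/\sqrt5$. By the Cauchy--Schwarz inequality and \eqref{eq:fisher},
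\[
\Gamma_i\,r(\min\{\lambda_i,\lambda_j\})\le10D\,\E f_i^2 .
\]
Finally, $\sum_{i\ne j}f_i^2\le t\chi(t)^2\le4\eta^2$. Summing over $i$ gives $D_{\rm gap}\le40D$, which proves Statement~2.

For a one-sided sketch $\Phi X$ with $m$ rows, each $C_l$ has rank at most $m$, so $\|C_l\|_F^2\le m$. For large $N$, the same argument then gives the familiar PCA bound $m\ge\Gamma/(40\eta^2)$. Such sketches need $n\Gamma/(40\eta^2)$ measurements, so the improvement in Statement~1 requires changing the sketch as well as the decoder.

\subsubsection{Proof of Statement 3}

A uniformly random $v_j$ cannot be recovered without measurements, so $D\ge1$. Since $D_{\rm dim}\le n^2$, we may assume that $n$ exceeds a large absolute constant. Suppose for a contradiction that $D\le cD_{\rm dim}$ for a sufficiently small $c$.

\emph{Step 1: the hard distribution.} Let $k=\lfloor n/2\rfloor$. Set $\lambda'_l=2\lambda_l$ for $l<j$, $\lambda'_j=1$, and $\lambda'_l=\lambda_l/2$ for $l>j$. Write $\Lambda'=\diag(\lambda')=\diag(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ is $k\times k$. Let $\alpha$ be a small absolute constant, and define
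\[
F=\Lambda'^{1/2}L,\qquad L=\begin{pmatrix}I_k&M\\0&O\end{pmatrix}.
\]
Here $M$ has independent $\mathcal N(0,\alpha^2/n)$ entries, and $O$ is an independent Haar orthogonal matrix.

By (F1), the event $\mathcal E=\{\|M\|\le3\alpha\}$ has probability at least $0.99$. On $\mathcal E$, the singular values of $L$ lie in $[1-3\alpha,1+3\alpha]$. So the spectrum $\nu$ of $F$ satisfies $\nu_l=(1+O(\alpha))\lambda'_l$, and it obeys the inequalities that define $\mathcal X(\lambda,j)$. By Lemma~\ref{lem:gauss}, some decoder $\widehat v(y)$ succeeds with probability at least $0.88$.

On $\mathcal E$, let $v=(a,b)\in\R^k\times\R^{n-k}$ be the $j$th right singular vector of $F$. The vector $z=Lv$ satisfies $\Lambda'z=\nu_j(LL^T)^{-1}z$, so $\|(\Lambda'-I)z\|\le C\alpha$. Since $|\lambda'_l-1|\ge1/2$ for $l\ne j$, the unit vector $(a,Ob)$ is within $C\alpha$ of $\pm e_j$. In particular,
\begin{equation}\label{eq:loc}
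|a_j|\ge0.9\ \text{ if }j\le k,\qquad\|b\|\ge0.9\ \text{ if }j>k .
\end{equation}

\emph{Step 2: what a correct answer reveals about $M$.} The equation $F^TFv=\nu_jv$ gives
\begin{equation}\label{eq:eig}
M^Ta=(I-\nu_j^{-1}O^T\Lambda_2O)\,b,\qquad Mb=(\nu_j\Lambda_1^{-1}-I)\,a .
\end{equation}
We use the first relation when $j\le k$ and the second when $j>k$. In the relevant case, the matrix in parentheses is well defined and has norm at most one.

For any vector $(a,b)$, define the linear map $\mathcal L_{(a,b)}$ by $M\mapsto M^Ta$ if $j\le k$, and by $M\mapsto Mb$ if $j>k$. With the Frobenius norm on $M$, we have $\|\mathcal L_v-\mathcal L_{v'}\|\le\|v-v'\|$. Write $\widehat v=(\widehat a,\widehat b)$, and let
\[
\mathcal P=\operatorname{span}\{\widehat b,\,O^T\Lambda_2O\widehat b\}\ \text{ if }j\le k,\qquad
\mathcal P=\operatorname{span}\{\widehat a,\,\Lambda_1^{-1}\widehat a\}\ \text{ if }j>k .
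\]
If $\mathcal E$ holds and the decoder succeeds, then $\|\widehat v-v\|\le2\eta$ for a suitable sign of $v$. By \eqref{eq:eig},
\begin{equation}\label{eq:cert}
\operatorname{dist}(\mathcal L_{\widehat v}M,\mathcal P)\le2\eta\|M\|+2\eta\le4\eta .
\end{equation}

\emph{Step 3: what the sketch leaves unknown.} Let $g_l$ be the $l$th column of $G$, and let $M_l$ be the $l$th row of $M$, written as a column. For $l\le k$, let $B_l$ be the matrix of $x\mapsto\mathcal S'(g_l\,(0,x^T))$. These matrices are independent and identically distributed, and
\[
y=y_0(G,O)+\sum_{l\le k}\sqrt{\lambda'_l}\,B_lM_l .
\]
Let $\Pi$ be the orthogonal projector onto the kernel of this sum, viewed as a linear function of $M$. It depends only on $G$. Given $(G,O,y)$, the matrix $M$ is normally distributed with covariance $(\alpha^2/n)\Pi$.

Set $\beta=50\eta/\alpha$ and $\eta_0=\alpha/100$, so that $\beta\le1/2$. Call a vector $w$ \emph{$\beta$-hidden} if $\mathcal L_w\Pi$ has at least $n/10$ singular values that are at least $\beta$. In Step~4 we show that
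\begin{equation}\label{eq:hid}
\Pr[\,v\text{ is $\beta$-hidden}\mid\mathcal E\,]\ge0.45 .
\end{equation}
Granting this, with probability at least $0.3$ the event $\mathcal E$ holds, $v$ is $\beta$-hidden, and the decoder succeeds. In that case $\widehat v$ is $(\beta/2)$-hidden and \eqref{eq:cert} holds.

On the other hand, $(G,O,y)$ determines $\widehat v$, $\mathcal P$ and $\Pi$. Condition on a value for which $\widehat v$ is $(\beta/2)$-hidden. The projection of $\mathcal L_{\widehat v}M$ onto $\mathcal P^\perp$ is then a normal vector. Since $\dim\mathcal P\le2$, its covariance has at least $n/10-2$ eigenvalues that are at least $\alpha^2\beta^2/(4n)$. Whatever its mean, the lower tail of the chi-squared distribution shows that its norm is at least $\alpha\beta/10=5\eta$ with probability at least $0.99$. So the probability that $\widehat v$ is $(\beta/2)$-hidden and \eqref{eq:cert} holds is at most $0.01$. This is a contradiction.

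\emph{Step 4: proof of \eqref{eq:hid}.} Note that $v$ and $\mathcal E$ are independent of $G$.

Suppose first that $j>k$. For orthogonal $R$, the substitution $(M,O)\mapsto(MR,OR)$ preserves the distribution and the event $\mathcal E$, and it sends $b$ to $R^Tb$. So, given $\mathcal E$, the line spanned by $b$ is uniformly distributed. The map $\mathcal L=\mathcal L_v/\|b\|$ therefore satisfies $\mathcal L\mathcal L^T=I_k$ and
\[
\E\big[\tr\mathcal L(I-\Pi)\mathcal L^T\bigm|\mathcal E\big]=\frac{\E\operatorname{rank}(I-\Pi)}{n-k}\le\frac{2D}n\le2cn .
\]
With probability at least $0.9$, this trace is at most $n/100$. Then all but $n/50$ of the $k$ eigenvalues of $\mathcal L\Pi\mathcal L^T$ are at least $1/2$. By \eqref{eq:loc}, $v$ is $\frac12$-hidden, and hence $\beta$-hidden.

Now suppose that $j\le k$. Let $\Pi(t)$ be the projector obtained by replacing $\lambda'_j$ with $t>0$, and let $\Omega(t)=\mathcal L_{e_j}\Pi(t)\mathcal L_{e_j}^T$. The quadratic form of a projector is the squared distance to its null space. After rescaling the variable of minimization, this gives
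\[
x^T\Omega(t)x=\min_{\xi\in\R^D}\Big(\|x-B_j^T\xi\|^2+\frac1t\sum_{l\le k,\ l\ne j}\lambda'_l\|B_l^T\xi\|^2\Big).
\]
Hence $\Omega(1)\succeq\mu\,\Omega(\mu)$ for $\mu=4\beta^2\le1$.

We have $I-\Omega(\mu)=\mu B_j^T\Sigma^+B_j$, where $\Sigma=\mu B_jB_j^T+\sum_{l\le k,\,l\ne j}\lambda'_lB_lB_l^T$. The first $k$ indices contribute at least a third of $r(2\mu)$, and $\mu$ is a constant multiple of $\eta^2$. So Lemma~\ref{lem:lev} gives
\[
\E\tr(I-\Omega(\mu))\le\frac{3D}{r(2\mu)}\le\frac{CD}{r(\eta^2)}\le\frac n{1000}.
\]
With probability at least $0.9$, the trace is at most $n/100$. In that case $\Omega(\mu)$ has at least $0.4n$ eigenvalues that are at least $1/2$. Thus $\mathcal L_{e_j}\Pi$ has at least $0.4n$ singular values that are at least $\sqrt2\,\beta$.

Fix $v$ satisfying \eqref{eq:loc}, and let $v'$ be $v$ with its $j$th coordinate negated. Then
\[
\mathcal L_v\Pi-\mathcal L_{v'}\Pi=2a_j\,\mathcal L_{e_j}\Pi .
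\]
Apply Weyl's inequality $\sigma_{2p-1}(A-B)\le\sigma_p(A)+\sigma_p(B)$ with $p=\lceil n/10\rceil$. It shows that, with probability at least $0.9$, at least one of $v$ and $v'$ is $\beta$-hidden. Negating $g_j$ preserves the law of $G$ and exchanges these two events. Each therefore has probability at least $0.45$. This proves \eqref{eq:hid} and completes the proof of Theorem~\ref{thm:main}.

\section{Application to Streaming Principal Component Analysis}\label{sec:app}

In the setting of~\cite{GPW}, the matrix $X$ has rank $k$, and so $r(\mu)\le k$. Statement~1 recovers $v_j$ from $\widetilde O(nk+k\Gamma/\eta^2)$ measurements. Neither the gap nor the accuracy multiplies $n$, apart from logarithms. For data that are not of low rank, the theorem gives the following worst-case bounds for the first principal component.

\begin{corollary}\label{cor:top}
Let $2\le s\le n$ be an integer, let $0<\gamma\le1/2$, and let $0<\eta\le1/3$. Suppose that $N$ is at least a fixed polynomial in $n$, $1/\gamma$ and $1/\eta$. On the nonzero $N\times n$ matrices with $\tr K\le s\lambda_1$ and $\lambda_2\le(1-\gamma)\lambda_1$, the least dimension of a linear sketch that recovers $v_1$ to accuracy $\eta$ is
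\[
\widetilde\Theta\Big(\frac{ns+s^2/\gamma^2}{\eta^2}\Big).
\]
\end{corollary}

\begin{proof}
Scale so that $\lambda_1=1$. Then $\mu\,r(\mu)\le s$ for all $\mu$. Hence $D_{\rm dim}\le ns/\eta^2$ and $\Gamma_ir(\lambda_i)\le s/(1-\lambda_i)^2$. At most $2s$ eigenvalues exceed $1/2$, so $D_*\le(5ns+2s^2/\gamma^2)/\eta^2$. Statement~1 gives the upper bound.

For the lower bound, apply Statement~2 to two spectra. If $\lambda_2=\dots=\lambda_s=1-\gamma$ and the remaining eigenvalues vanish, then $D_{\rm gap}\ge s^2/(4\gamma^2\eta^2)$. If $\lambda_2=\dots=\lambda_n=(s-1)/(2n-2)$, then $D_{\rm gap}\ge ns/(4\eta^2)$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $R\ge2$ and $0<\eta\le1/3$, and suppose that $N$ is at least a fixed polynomial in $n$ and $1/\eta$. On the nonzero $N\times n$ matrices with $\lambda_1\ge R\lambda_2$, every linear sketch that recovers $v_1$ to accuracy $\eta$ has dimension at least $n^2/(80R\eta^2)$. Dimension $\widetilde O(n+n^2/(R\eta^2))$ suffices.
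\end{corollary}

\begin{proof}
The spectrum $(1,1/R,\dots,1/R)$ maximizes $D_*$ over this class. It has $D_{\rm gap}\ge n^2/(2R\eta^2)$ and $D_*\le n+5n^2/(R\eta^2)$.
\end{proof}

Corollary~\ref{cor:ratio} includes the accuracy $\eta^2=0.1$ considered in~\cite{PX}. For linear sketches of polynomially tall matrices, it raises the lower bound from $\Omega(n^2/R^2)$ to $\Omega(n^2/R)$. A ratio of $\widetilde\Omega(n)$ is therefore necessary for such a sketch to have near-linear size.

\section{Conclusion}

For sufficiently tall matrices and accuracy below an absolute constant, we have determined, up to logarithmic factors, how many linear measurements an individual singular vector requires on the class $\mathcal X(\lambda,j)$ around any spectrum with $\lambda_j$ positive and simple. The loss for close singular values observed in~\cite{GPW} affects every linear sketch. Its size is governed by the effective rank and not by the number of sensors.

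Three questions remain. We have not optimized the logarithmic factors. We do not know whether the term $D_{\rm dim}$ is necessary when the spectrum is known exactly. Finally, our bounds count real linear measurements, and we have not proved matching bounds in bits for general streaming algorithms.

\end{document}
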